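# The Value of Logged Uncertainty in Offline Stochastic Black-Box Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many designs must perform well on average over conditions that nobody controls. In stochastic offline black-box optimization (SOBBO), one minimizes $\nu(\theta)=\mathbb E\,g(\theta,X)$ from $n$ logged triples $(\theta,x,y)$. Since $\mathbb E[Y\mid\theta]=\nu(\theta)$, the logged conditions could simply be discarded. We determine what they are worth by finding the minimax regret over Hölder objectives, up to constants, for all dimensions, smoothness levels and bounded noise levels. For noiseless logs of smoothness $s$, the regret is of order $n^{-1/2}$, as if $g$ were known, if and only if $s>\frac12\sqrt{d_\theta(d_\theta+d_x)}$. Without the conditions this order is never attained. Choosing the designs adaptively gains at most a logarithmic factor. The lower bounds come from random smooth objectives whose exact values behave like noisy ones.

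## 1 Introduction

The cost of a design often depends on external conditions, such as demand or interference. Dong et al. (2024) introduced SOBBO to optimize the expected cost from historical records alone. Their methods, Estimate-Then-Differentiate (ETD) and Deep Gradient Interpolation (DGI), learn the objective or its gradient jointly in the design and the condition, and then average over the logged conditions. Yet regressing $y$ on $\theta$ alone already identifies the expected cost, in a lower dimension. We therefore ask: ***how much does it help to record a variable that will be averaged out?***

**Problem Setting.** Let $\Theta=[0,1]^{d_\theta}$, $\mathcal X=[0,1]^{d_x}$ and $d=d_\theta+d_x$, with $d_\theta,d_x\ge1$. Write $\zeta=(\theta,x)$, with superscripts for coordinates. The dataset consists of $n$ iid triples with
$$y_i=g(\theta_i,x_i)+\sigma Z_i,$$
where $\theta_i\sim P_\theta$, $x_i\sim P_X$ and $Z_i\sim\mathcal N(0,1)$ are independent. Both laws are unknown and have densities in $[1/2,2]$. The noise level $\sigma\in[0,1]$ may depend on $n$. The case $\sigma=0$ describes a deterministic system whose inputs are all recorded.

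For $s>0$ and $k=\lceil s\rceil-1$, the $C^s$ norm is the maximum of the sup norms of the partial derivatives of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. For fixed $s,t>0$, the objective lies in the unit ball $\mathcal G$ of
$$\|g\|_{s,t}=\max\Big\{\sup_x\|g(\cdot,x)\|_{C^s},\ \sup_\theta\|g(\theta,\cdot)\|_{C^t}\Big\}.$$
The minimax regret and, for $s>1$, the minimax gradient error are
$$\mathfrak R_n=\inf_{\hat\theta}\sup\mathbb E\big[\nu(\hat\theta)-\min\nu\big],\qquad \mathfrak D_n=\inf_{\hat\eta}\sup\mathbb E\int_\Theta\|\hat\eta-\nabla\nu\|\,d\theta .$$
The suprema run over $g\in\mathcal G$, $P_\theta$ and $P_X$. The learner knows $s,t,\sigma$. Constants $c,C>0$ depend only on $s,t,d_\theta,d_x$, and $n$ is large. We put
$$a=\frac{d_\theta}s,\qquad b=\frac{d_x}t,\qquad \tau_n=n^{-1/(a+b)},\qquad \tau=\sigma+\tau_n,$$
$$r_n=\Big(\frac{\tau^2\log n}n\Big)^{\frac1{2+a}},\qquad r_n'=\Big(\frac{\tau^2}n\Big)^{\frac{s-1}{2s+d_\theta}}.$$
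For later use, $(\tau_n^2/n)^{1/(2+a)}=\tau_n^{1+b/(2+a)}$. Hence
$$n\varepsilon^a\ge\tau_n^{-2b/(2+a)}\ge n^c\quad\text{whenever }\varepsilon\ge(\tau^2/n)^{1/(2+a)}.\tag{1}$$

**Motivation.** Discarding $x$ leaves a regression in $d_\theta$ variables with noise of constant size. Learning all of $g$ costs an error $\tau_n$, even without noise. A surrogate can instead be used to reduce the noise of the smaller regression to $\tau$. The main difficulty is to show that nothing better is possible, because the residual is a smooth deterministic function and its values are not independent errors.

**Contributions.**

- **Exact Rate:** For all parameters, $\mathfrak R_n\asymp n^{-1/2}+r_n$ (Sections 3 and 4). Without the $x_i$, the rate is the same expression with $\tau=1$. Logging thus improves the order exactly when $\sigma\to0$. For $d\ge3$, we also show $\mathfrak D_n\asymp n^{-1/2}+r_n'$.
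- **Root-$n$ Threshold:** For $\sigma=0$, the regret is $O(n^{-1/2})$ if and only if $a(a+b)<4$. When $s=t$, ***the relevant dimension is the geometric mean of $d_\theta$ and $d$***.
- **Active Queries:** A learner who picks each design adaptively, before its condition is drawn, gains at most a factor $\log n$ (Section 5).

## 2 Related Work

**Noisy Optimization.** At constant noise, Hölder regression has sup-norm rate $(\log n/n)^{1/(2+a)}$ (Stone, 1982). Active queries do not improve this exponent for worst-case optimization (Wang et al., 2018). Du and Hong (2026) study how such bounds depend on the noise variance. For SOBBO, Dong et al. (2024) state consistency of the ETD gradient, without a rate. ***Here the source of randomness is observed, and the effective noise level has to be determined.***

**Control Variates.** Subtracting an approximation before Monte Carlo integration goes back to Bakhvalov (1959). Krieg et al. (2022) show that iid nodes are rate-optimal for integration and, up to a logarithm, for approximation. For a single integral with noise, Blanchet et al. (2023) identify the effective noise level $\sigma+n^{-s/d}$. Their lower bound biases the signs of independent bumps on the scale of the sample spacing. ***Our lower bound has to hide a feature of $\nu$ that is polynomially narrower than this spacing.***

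**Parametric Integration.** Consider exact values of a function in $C^s([0,1]^d)$, with $s$ an integer and $P_X$ known to be uniform. With freely chosen random nodes, the optimal sup-norm error for $\nu$ is
$$n^{-\min\{s/d_\theta,\ (s+d_x/2)/d\}}\tag{2}$$
up to logarithms (Heinrich and Sindambiwe, 1999; see Heinrich, 2023, for Sobolev classes). The optimal multilevel algorithm reuses each $x$ at many designs. ***We show that iid nodes lose a power of $n$ on this problem***, although they do not on its two limiting cases, integration and approximation.

## 3 Upper Bound: Estimate-Center-Smooth (ECS)

**Method.** ECS combines two known devices. Its surrogate uses the smallest well-populated neighborhood, as in Krieg et al. (2022). Its centered labels are the pseudo-outcomes of Kennedy et al. (2017), specialized to independent $\theta$ and $X$. We describe it for three folds $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $n$, which affects only constants.

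For $\lambda\le1$, let $\mathcal Q(\lambda)$ be the grid with $\lceil\lambda^{-1/s}\rceil$ equal intervals in each design coordinate and $\lceil\lambda^{-1/t}\rceil$ in each condition coordinate. Its boxes have volume of order $\lambda^{a+b}$.

Fitted polynomials have degree at most $p=\lceil\max(s,t)\rceil$ in each variable. Fix $m$ so large that, if a box $Q$ is cut into $m$ equal parts along each axis and $S$ has one point in each sub-box, then every such polynomial satisfies
$$\sup_Q|\pi|\le2\max_S|\pi|.\tag{3}$$
This is possible because $\|\nabla\pi\|_\infty\le C\|\pi\|_\infty$ on the unit cube.

**Training.** Call a box *full* if each sub-box contains an input of $\mathcal D_1$. On a full box $Q$, let $S_Q$ consist of the first sample in each sub-box, and fit a polynomial $\pi_Q$ to $S_Q$ by least squares.

Put $\Lambda_\ell=2^\ell\tau_n$, and let $L$ be the least integer with $2^{L(a+b)}\ge\log^2n$. Given $\zeta$, inspect its boxes in $\mathcal Q(\Lambda_0),\dots,\mathcal Q(\Lambda_L)$ in this order. Set $\hat g(\zeta)=\pi_Q(\zeta)$ for the first full one, and $\hat g(\zeta)=0$ if none is full.

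**Inference.** For $i\in\mathcal D_2$, form the centered label
$$\tilde y_i=y_i-\hat g(\theta_i,x_i)+\frac1n\sum_{k\in\mathcal D_3}\hat g(\theta_i,x_k).$$
If $P_X$ is known, replace the average by the integral. For a target accuracy $\varepsilon$, cut $\Theta$ into cubes of side $h=1/\lceil\varepsilon^{-1/s}\rceil$. On each cube, fit a polynomial in $\theta$ to these labels by least squares. Let $\hat\nu$ and $\hat\eta$ be the fit and its gradient, with all entries clipped to $[-1,1]$. Return an $\varepsilon$-minimizer $\hat\theta$ of $\hat\nu$.

**Theoretical Guarantee.** Call an event *overwhelming* if its probability is $1-O(n^{-A})$ for every fixed $A$. To avoid extra logarithms, we bound the error of the surrogate at each design separately.

**Lemma 3.1.** *Let $F=g-\hat g$. For each $\theta$, with overwhelming probability (uniformly in $\theta$),*
$$\|F\|_\infty\le\tau\log^Cn\qquad\text{and}\qquad\int F(\theta,x)^2\,dP_X(x)\le C\tau^2 .$$

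**Theorem 3.2.** *With $\varepsilon=r_n$, both $\mathbb E\|\hat\nu-\nu\|_\infty$ and the expected regret are at most $C(n^{-1/2}+r_n)$. With $s>1$ and $\varepsilon=(\tau^2/n)^{1/(2+a)}$, the expected gradient error is at most $C(n^{-1/2}+r_n')$. If $P_X$ is known, the terms $n^{-1/2}$ can be dropped.*

All deferred proofs are in Appendix A.

## 4 Lower Bound: Simulating Noise with a Smooth Objective

We add to the objective a random smooth field, drawn independently of the inputs. The field needs three properties:

(I) ***Absorption.*** A small change of its coefficients reproduces a prescribed signal exactly at all sampled points (Section 4.1).

(II) ***Cancellation.*** It leaves the value function unchanged (Section 4.2).

(III) ***Indistinguishability.*** A small change of its coefficients is hard to detect (Section 4.3).

### 4.1 Absorption

**Lemma 4.1.** *Suppose $a+b>2$ or $d\ge3$. There are a constant $q_0\in(2,3)$ and, for each $n$, functions $\varphi_1,\varphi_2,\dots$ such that $W_\xi=\sum_k\xi_k\varphi_k$ has the following properties.*

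1. *$\|W_\xi\|_{s,t}\le C\sup_k|\xi_k|$.*
2. *Let $(\zeta_i,\mu_i)_{i\le n}$ be iid, with $\zeta_i$ uniform on $[0,1]^d$ and $\mu_i$ real. Almost surely there is a finitely supported $u$, determined by these pairs, with $W_u(\zeta_i)=\mu_i$ for all $i$. It satisfies*
$$\mathbb E\sum_k|u_k|^q\le Cn\tau_n^{-q}\,\mathbb E|\mu_1|^q\qquad(2\le q\le q_0).$$

For $q=2$, this is the cost of hiding the signal in independent noise of size $\tau_n$. The hypothesis keeps close pairs of samples from dominating the cost.

### 4.2 Cancellation

Let $\zeta^*$ be $\zeta$ with $x^1$ replaced by $|2x^1-1|$. This folding preserves the uniform law. Fix a nonzero smooth $\kappa:[0,1]\to[-1,1]$ that vanishes near $1/2$ and satisfies $\kappa(1-v)=-\kappa(v)$. For $\Psi:\Theta\to\mathbb R$, define
$$g(\zeta)=c_0\,\kappa(x^1)\big[\kappa(x^1)\Psi(\theta)+W_\xi(\zeta^*)\big].\tag{4}$$
If $\|\Psi\|_{C^s}$ and $\|W_\xi\|_{s,t}$ are at most $C$, then $g\in\mathcal G$ for a small constant $c_0$. The term containing $W_\xi$ is odd about $x^1=1/2$. For uniform $X$, therefore, $\nu=c_0(\int\kappa^2)\Psi$ for every $\xi$.

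### 4.3 Indistinguishability

We draw the $\xi_k$ independently from the density $f(v)=\cos^2(\pi v/2)$ on $[-1,1]$, a standard prior in minimax theory. Bounded support keeps $g$ in $\mathcal G$, but it makes the Kullback–Leibler divergence of every nonzero shift infinite. We use instead
$$\Delta_\gamma(P,P')=1-\int(dP)^{1-\gamma}(dP')^\gamma,\qquad0<\gamma\le1/2 .$$
This divergence is subadditive over products and obeys the data-processing inequality. If two laws share a marginal, it equals the expected divergence of their conditional laws.

**Lemma 4.2.** *For $u\in\mathbb R$ and $q\in[2,3]$, we have $\Delta_\gamma\big(f(\cdot-u),f\big)\le C(\gamma u^2+|u|^q)$.*

Taking $\gamma=1/\log n$ will recover the exact logarithm in $r_n$.

### 4.4 Minimax Rates

**Theorem 4.3.** *For all parameters, $\mathfrak R_n\asymp n^{-1/2}+r_n$. If $a+b>2$ or $d\ge3$, then also:*

1. *$\mathfrak D_n\asymp n^{-1/2}+r_n'$ for $s>1$.*
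2. *When both laws are known to be uniform, the minimax regret and the minimax sup-norm error for $\nu$ are of order $r_n$.*

**Corollary 4.4.** *For $\sigma=0$, we have $\mathfrak R_n=O(n^{-1/2})$ if and only if $a(a+b)<4$. For $s=t$, the condition reads $s>\frac12\sqrt{d_\theta d}$.*

*Proof.* The power of $1/n$ in $r_n$ is $\frac{2+a+b}{(2+a)(a+b)}$, which exceeds $1/2$ exactly when $a(a+b)<4$. At equality the logarithm remains. ∎

## 5 Comparisons

We now ask whether richer access to the black box improves the rate, and whether simpler methods attain it.

### 5.1 Active Queries

Suppose the learner chooses $\theta_i$ from the past observations. It then sees a fresh $x_i\sim P_X$ and the value $y_i$. Let $\mathfrak R_n^{\rm on}$ be the minimax regret after $n$ queries.

**Theorem 5.1.** *For all parameters,*
$$\mathfrak R_n^{\rm on}\ge c\,n^{-1/2}+c\Big(\frac{\sigma^2+\tau_n^2/\log n}{n}\Big)^{\frac1{2+a}}.$$
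*Consequently, $c(\log n)^{-2/(2+a)}\,\mathfrak R_n\le\mathfrak R_n^{\rm on}\le\mathfrak R_n$.*

Control over $x$ does change the exponent. Take $s=t$ an integer, $\sigma=0$ and $d\ge3$. Our grids are then isotropic, and the hard objectives lie in a fixed ball of $C^s([0,1]^d)$. Theorem 4.3 gives the exponent $\frac{s(2s+d)}{d(2s+d_\theta)}$ for parametric integration from iid nodes. This is strictly smaller than both exponents in (2).

### 5.2 Baselines

**Proposition 5.2.**

1. *Among methods that use only $(\theta_i,y_i)$, the minimax regret is of order $(\log n/n)^{1/(2+a)}$ for every $\sigma\in[0,1]$.*
2. *Let $\sigma=0$, with uniform inputs. There are $g\in\mathcal G$ and a data-dependent smooth $\hat g\in\mathcal G$ with zero training error such that minimizing $\frac1n\sum_k\hat g(\theta,x_k)$ has expected regret at least $c\tau_n$.*

The second surrogate minimizes the ETD loss, and its gradient makes all three DGI losses vanish. Minimizing these losses therefore cannot by itself guarantee the optimal rate. The statement concerns the worst minimizer, which need not be the one that training selects.

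For $\sigma=0$ and $s=t$, the powers of $1/n$ in the regret are as follows. The last column uses the dimensions of the simulations in Dong et al. (2024).

| Method | Exponent (higher is better) | $d_\theta=d_x=3$, $s=2$ |
|---|---|---|
| Best method that discards $x$ | $\frac s{2s+d_\theta}$ | $2/7$ |
| Worst exact fit in $\mathcal G$ | at most $\frac sd$ | at most $1/3$ |
| ECS, and the best active method | $\min\big\{\frac12,\frac{s(2s+d)}{d(2s+d_\theta)}\big\}$ | $10/21$ |

## 6 Conclusion

Recording the uncontrolled variable lowers the effective noise from a constant to $\sigma+n^{-1/(a+b)}$, and the resulting regret cannot be improved. Two gaps remain. The active rate is determined only up to logarithms. Also, the two additional claims of Theorem 4.3 leave out the case $d_\theta=d_x=1$ with $a+b\le2$.

# Supplementary Materials

## A Proofs of Theoretical Results

We use Dudley's entropy bound and the following form of Bernstein's inequality (Boucheron et al., 2013). Suppose each of $K$ random variables is a sum of independent centered terms bounded by $B$, with total variance at most $v$. Then their expected maximum modulus is at most $C(\sqrt{v\log2K}+B\log2K)$. For centered Gaussian variables, the first term suffices.

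### Proof of Lemma 3.1

*One box.* Let $Q\in\mathcal Q(\lambda)$. Let $I_\theta$ and $I_x$ be tensor Lagrange interpolation of degree $p$ at equispaced nodes of $Q$, in the two groups of variables. Both operators are bounded in sup norm by a constant. Taylor's theorem and the identity
$$g-I_\theta I_xg=(g-I_\theta g)+I_\theta(g-I_xg)$$
show that the polynomial $I_\theta I_xg$ is within $C\lambda$ of $g$ on $Q$. Least squares is an orthogonal projection that fixes this polynomial. If $Q$ is full, (3) therefore gives
$$\sup_Q|g-\pi_Q|^2\le C\lambda^2+C\sigma^2\sum_{i\in S_Q}Z_i^2.\tag{5}$$

*Boxes that are not full.* A sub-box at level $\ell$ has probability at least $c2^{\ell(a+b)}/n$. Take a union bound over the choice of one empty sub-box per box. Any $k$ distinct boxes of that level then all fail to be full with probability at most $\beta_\ell^k$, where
$$\beta_\ell=m^d\exp(-c2^{\ell(a+b)}).$$
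Thus, with overwhelming probability, all boxes of level $L$ are full and $\max_i|Z_i|\le\log n$. By (5), this proves the first claim.

The set $\{\theta\}\times\mathcal X$ meets $K_\ell\ge n^c$ boxes of level $\ell$, each of $P_X$-mass at most $2/K_\ell$. The probability that at least $k$ of them are not full is at most $(eK_\ell\beta_\ell/k)^k$. Take $k=\lceil6K_\ell\beta_\ell+\log^2n\rceil$. With overwhelming probability, at every level, those that are not full have total mass at most $C\beta_\ell+n^{-c}$. If $\ell(x)$ is the level used at $(\theta,x)$, it follows that
$$\int\Lambda_{\ell(x)}^2\,dP_X\le\tau_n^2\Big(1+\sum_{\ell<L}4^{\ell+1}(C\beta_\ell+n^{-c})\Big)\le C\tau_n^2 .$$

*Noise.* The sum in (5) integrates to $\sum_iw_iZ_i^2$, where $w_i$ is the $P_X$-mass of the points $x$ at which sample $i$ is used. These weights depend only on the inputs. They satisfy $\sum_iw_i\le m^d$ and $w_i\le\sum_\ell2/K_\ell\le n^{-c}=:w$. Since $\mathbb E e^{vZ_i^2}\le e^{2v}$ for $0\le v\le1/4$, Chernoff's bound gives
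$$\mathbb P\Big(\sum_iw_iZ_i^2>3m^d\Big)\le e^{-m^d/(4w)}.$$
Integrating (5) proves the second claim. ∎

### Proof of Theorem 3.2

Put $N=nh^{d_\theta}\asymp n\varepsilon^a$. By (1), $N\ge n^c$. With overwhelming probability, Lemma 3.1 holds at every design in $\mathcal D_2$, and each of the $m^{d_\theta}$ sub-cubes of each cube contains between $cN$ and $CN$ of these designs. Because of clipping, the complementary event contributes negligibly. Condition on $\mathcal D_1$ and these designs, within the good event.

Rescale each cube to the unit cube and use the monomial basis. The cube contains at least $cN$ disjoint sets of the kind in (3), so its Gram matrix is at least $cN$ times the identity. Each fitted coefficient is thus a combination of at most $CN$ labels, with weights bounded by $C/N$.

Let $\nu_n=\frac1n\sum_{k\in\mathcal D_3}g(\cdot,x_k)$ and $\bar F=\int F(\cdot,x)\,dP_X$. Then $\tilde y_i=\nu_n(\theta_i)+U_i+V_i$, where
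$$U_i=\sigma Z_i+F(\theta_i,x_i)-\bar F(\theta_i),\qquad V_i=\bar F(\theta_i)-\frac1n\sum_{k\in\mathcal D_3}F(\theta_i,x_k).$$
We treat the three parts separately.

- Since $\|\nu_n\|_{C^s}\le1$ and the fit reproduces Taylor polynomials, the fit of $\nu_n$ has error at most $Ch^s$. For $s>1$, its gradient has error at most $Ch^{s-1}$.
- The $U_i$ are independent and centered, with variance at most $C\tau^2$. Their non-Gaussian parts are bounded by $2\tau\log^Cn$. Their contribution to one coefficient has second moment at most $C\tau^2/N$. As $N\ge n^c$, the expected maximum over all coefficients is at most $C\tau\sqrt{\log n/N}$.
- Likewise, $\mathbb EV_i^2\le C\tau^2/n$ and $\mathbb E\max_i|V_i|\le C\tau\sqrt{\log n/n}$. The weights have bounded absolute sum, so the same bounds hold for the contribution of the $V_i$ to the coefficients.

It follows that
$$\mathbb E\|\hat\nu-\nu_n\|_\infty\le C\Big(\varepsilon+\tau\sqrt{\tfrac{\log n}N}\Big),\qquad\mathbb E\|\hat\eta(\theta)-\nabla\nu_n(\theta)\|\le\frac Ch\Big(\varepsilon+\frac\tau{\sqrt N}\Big).$$
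The stated choices of $\varepsilon$ make these bounds $Cr_n$ and $Cr_n'$.

By Hoeffding's lemma, $\sqrt n(\nu_n-\nu)$ has sub-Gaussian increments for the metric $C\|\theta-\theta'\|^{\min(s,1)}$. Dudley's bound gives $\mathbb E\|\nu_n-\nu\|_\infty\le Cn^{-1/2}$. For $s>1$, a variance bound gives $\mathbb E\|\nabla\nu_n(\theta)-\nabla\nu(\theta)\|\le Cn^{-1/2}$. The regret is at most $2\|\hat\nu-\nu\|_\infty+\varepsilon$. If $P_X$ is known, the argument applies with $\nu_n=\nu$ and $V_i=0$. ∎

### Proof of Lemma 4.1

Let $3Q$ be the concentric triple of a box $Q$. Let $\chi_Q$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to $1$ on $Q$ and supported in $3Q$. By scaling and bounded overlap,
$$\Big\|\sum_{Q\in\mathcal Q(\lambda)}\xi_Q\chi_Q\Big\|_{s,t}\le\frac C\lambda\max_Q|\xi_Q|.\tag{6}$$

*Case $a+b>2$.* Choose $\rho>0$ with $2+3\rho<a+b$, and $q_0\in(2,3)$ with $q_0(1+\rho)<a+b$. Put $\lambda_\ell=2^{-\ell}\tau_n$ and
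$$W_\xi=\sum_{\ell\ge0}2^{-\rho\ell}\lambda_\ell\sum_{Q\in\mathcal Q(\lambda_\ell)}\xi_{\ell,Q}\,\chi_Q.\tag{7}$$
The norm bound follows from (6).

Let $\ell_i$ be the first level at which the box $Q_i$ containing $\zeta_i$ has no other sample in $3Q_i$. It is finite when the points are distinct. Set
$$u_{\ell_i,Q_i}=2^{(1+\rho)\ell_i}\mu_i/\tau_n,\tag{8}$$
and set the other coordinates of $u$ to zero. Each chosen bump equals $1$ at its own sample and $0$ at the others, so $W_u(\zeta_i)=\mu_i$. Moreover,
$$\mathbb P(\ell_i>\ell\mid\zeta_i,\mu_i)\le Cn\lambda_\ell^{a+b}=C2^{-\ell(a+b)}.$$
Hence $\mathbb E[2^{q(1+\rho)\ell_i}\mid\zeta_i,\mu_i]\le C$ for $q\le q_0$. Summing over $i$ gives the moment bound.

*Case $d\ge3$.* Take $q_0=5/2$. For $Q\in\mathcal Q(\tau_n)$, put $\tilde\chi_Q=\chi_Q/\sum_{Q'}\chi_{Q'}$. The denominator is at least $1$ on $[0,1]^d$. Let $v_Q$ rescale $3Q$ onto $[-1,1]^d$, and define
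$$W_\xi=\tau_n\sum_Q\tilde\chi_Q\sum_{\alpha\in\mathbb N_0^d}2^{-|\alpha|}\xi_{Q,\alpha}\,v_Q^\alpha .$$
On $[-1,1]^d$, the power series and its derivatives up to order $p$ are bounded by $C\sup|\xi_{Q,\alpha}|$. The norm bound follows as in (6).

Fix $Q$. Let $I=\{i:\zeta_i\in3Q\}$ and $v_i=v_Q(\zeta_i)$, and form
$$\sum_{i\in I}\mu_i\prod_{k\in I\setminus\{i\}}\frac{\langle v-v_k,\,v_i-v_k\rangle}{\|v_i-v_k\|^2}=:\sum_\alpha\pi_\alpha v^\alpha .$$
This polynomial equals $\mu_i$ at $v_i$. Set $u_{Q,\alpha}=2^{|\alpha|}\pi_\alpha/\tau_n$. As the $\tilde\chi_Q$ sum to one, $W_u(\zeta_i)=\mu_i$.

The polynomial norm $\sum_\alpha2^{|\alpha|}|\pi_\alpha|$ is submultiplicative, and each linear factor above has norm at most $3\sqrt d/\|v_i-v_k\|$. For nonempty $I$, Hölder's inequality and $|I|^{q-1}\le4^{|I|-1}$ give
$$\sum_\alpha|u_{Q,\alpha}|^q\le\tau_n^{-q}\sum_{i\in I}|\mu_i|^q\prod_{k\in I\setminus\{i\}}\frac C{\|v_i-v_k\|^q}.$$
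Given $(\zeta_i,\mu_i)$, the other points are independent and uniform, and $3Q$ has volume at most $C/n$. The conditional expectation of the product is therefore at most
$$\Big(1+\frac Cn\int_{[-2,2]^d}\|v\|^{-q}\,dv\Big)^{n-1}\le C,$$
because $q\le5/2<d$. Each sample lies in at most $3^d$ tripled boxes, so summing over $Q$ completes the proof. ∎

### Proof of Lemma 4.2

With $f_u=f(\cdot-u)$, the divergence is the integral of $(1-\gamma)f_u+\gamma f-f_u^{1-\gamma}f^\gamma$. Taylor's theorem at $w=1$ gives
$$1-\gamma+\gamma w-w^\gamma\le C\gamma(\sqrt w-1)^2\qquad(1/4\le w\le4).\tag{9}$$
The function $\sqrt f$ is $\frac\pi2$-Lipschitz on $\mathbb R$. Hence the region where $f/f_u\in[1/4,4]$ contributes at most $C\gamma u^2$.

Elsewhere, $\max(\sqrt f,\sqrt{f_u})\le2|\sqrt f-\sqrt{f_u}|\le\pi|u|$, so the integrand is at most $\pi^2u^2$. Since $\sqrt{f(v)}\ge1-|v|$, the part of this region where the integrand is nonzero has length at most $C|u|$. It contributes at most $C|u|^3$. This proves the lemma for $|u|\le1$. Otherwise use $\Delta_\gamma\le1$. ∎

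### Proof of Theorem 4.3

The upper bounds are Theorem 3.2. Below, $\delta\in(0,1)$ is a small constant.

*Step 1: the term $n^{-1/2}$.* Let $g=c_0\theta^1(2x^1-1)$, and give $X$ one of the densities $1\pm\delta n^{-1/2}(2x^1-1)$. The two laws of $(x_1,\dots,x_n)$ are within $C\delta$ in total variation. The data are obtained from these points by the same randomized map, even with active queries. The value functions are $\pm c_0\delta n^{-1/2}\theta^1/3$. For any output, the two regrets sum to at least $cn^{-1/2}$, as do the two gradient errors. So both risks are at least $cn^{-1/2}$.

If $a+b\le2$ and $\sigma<\tau_n$, then $a(a+b)<4$ and $r_n=o(n^{-1/2})$, so the regret bound is proved. From now on, assume that $\sigma\ge\tau_n$ or that Lemma 4.1 applies. Let both laws be uniform.

*Step 2: hiding one well.* For $\varepsilon\le r_n$, cut $\Theta$ into $M\asymp\varepsilon^{-a}$ cubes $A_j$ of side $h=1/\lceil\varepsilon^{-1/s}\rceil$. Let $\Psi_j$ be a rescaled copy of a fixed smooth function, supported in the interior of $A_j$, with range $[-\varepsilon,0]$. Every sum of distinct $\Psi_j$ has $C^s$ norm at most $C$.

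To each such sum $\Psi$ we attach a data law $P_\Psi$. It is a mixture over objectives in $\mathcal G$ whose value function is a fixed positive multiple of $\Psi$. We claim that, if $\Psi$ omits $\Psi_j$ and $1/\log n\le\gamma\le1/2$,
$$\Delta_\gamma(P_{\Psi+\Psi_j},P_\Psi)\le C\gamma\,n\varepsilon^{2+a}/\tau^2.\tag{10}$$

If $\sigma\ge\tau_n$, take $g=c_0\Psi$. Then (10) follows from $\Delta_\gamma(\mathcal N(\mu,\sigma^2),\mathcal N(0,\sigma^2))\le\gamma\mu^2/(2\sigma^2)$.

If $\sigma<\tau_n$, use (4) with $\xi_k\sim f$. Apply Lemma 4.1 to the points $\zeta_i^*$ and the values $\mu_i=\kappa(x_i^1)\Psi_j(\theta_i)$. Given the inputs, adding $\Psi_j$ has exactly the same effect on the labels as replacing $\xi$ by $\xi+u$. The vector $u$ depends only on the inputs. Data processing and Lemma 4.2 give
$$\Delta_\gamma\le C\,\mathbb E\sum_k\big(\gamma u_k^2+|u_k|^{q_0}\big)\le C\,\frac{n\varepsilon^{2+a}}{\tau^2}\Big(\gamma+(\varepsilon/\tau)^{q_0-2}\Big).$$
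By (1), $(\varepsilon/\tau)^2\le\log n/(nr_n^a)\le n^{-c}$. This proves (10).

*Step 3: regret.* Take $\varepsilon=\delta r_n$ and $\gamma=1/\log n$. Then $M\ge n^{c_1}$, with $c_1>0$ independent of $\delta$. For any $\hat\theta$, some $j$ has $P_0(\hat\theta\in A_j)\le1/M$. Hölder's inequality on this event and on its complement gives
$$1-C\delta^{2+a}\le1-\Delta_\gamma(P_{\Psi_j},P_0)\le M^{-\gamma}+P_{\Psi_j}(\hat\theta\notin A_j)^{1/2}.$$
Since $M^{-\gamma}\le e^{-c_1}$, a small $\delta$ forces $P_{\Psi_j}(\hat\theta\notin A_j)\ge c$. Missing $A_j$ costs regret $c\varepsilon$, so the minimax regret is at least $cr_n$. The sup-norm bound follows, because near-minimizers of an estimate have regret at most twice its sup-norm error, up to an arbitrarily small tolerance.

*Step 4: gradients.* We use Assouad's argument (Tsybakov, 2009). Take $\varepsilon=\delta(\tau^2/n)^{1/(2+a)}$, and include each $\Psi_j$ independently with probability $1/2$. The divergence $\Delta_{1/2}$ is half the squared Hellinger distance. By (10), laws that differ in one well are within $1/2$ in total variation. On $A_j$, the two candidate gradients are at $L^1$ distance at least $c\varepsilon h^{d_\theta-1}$. Each cube thus contributes this order to the Bayes risk, for a total of $c\varepsilon/h\asymp r_n'$. ∎

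### Proof of Theorem 5.1

Uniformly random queries give $\mathfrak R_n^{\rm on}\le\mathfrak R_n$, and Step 1 above gives the term $n^{-1/2}$. For the other terms, let $X$ be uniform and use the wells $\Psi_j$. The shift $u$ now depends on the labels through the queries, so we switch to Gaussian coefficients.

*The term with $\tau_n$.* We may assume $a+b>2$, since otherwise this term is $o(n^{-1/2})$. Put
$$\varepsilon=\delta\Big(\frac{\tau_n^2}{n\log n}\Big)^{1/(2+a)}.$$
Use (4) with the field (7) and independent $\xi_{\ell,Q}\sim\mathcal N(0,1/\log n)$. By a union bound, with probability $1-o(1)$ all coefficients satisfy $|\xi_{\ell,Q}|\le C\sqrt{1+\ell}$. In that case $g\in\mathcal G$ for small $c_0$, by (6).

Reveal $Y_i=\kappa(x_i^1)\Psi(\theta_i)+W_\xi(\zeta_i^*)$, from which the learner can simulate $y_i$. Let $P_j$ and $P_0$ be the laws of the transcript for $\Psi=\Psi_j$ and $\Psi=0$. The queries depend on $\xi$ only through past labels. Given the past and $\zeta_i$, the label $Y_i$ therefore has the usual Gaussian predictive law, with the same variance under $P_j$ and $P_0$.

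Let $D_i$ be the difference of the predictive means divided by the standard deviation, and let $Z_i'$ be $Y_i$ standardized under $P_0$. Then
$$\log\frac{dP_j}{dP_0}=\sum_iD_iZ_i'-\frac{I_j}2,\qquad I_j:=\sum_iD_i^2=\mu^\top K^{-1}\mu .$$
Here $\mu_i=\kappa(x_i^1)\Psi_j(\theta_i)$, and $K$ is the prior covariance matrix of the field at the realized folded points. The last equality is the Cholesky factorization. The points are almost surely distinct, so (8) shows that $K$ is invertible. By the minimum-norm characterization of $\mu^\top K^{-1}\mu$,
$$I_j\le\|u\|_2^2\log n\quad\text{for the vector $u$ in (8).}\tag{11}$$

Draw the transcript from $P_0$, and let $J$ be an independent uniform index. We show that
$$\mathbb P(I_J>0.01)\le0.1.\tag{12}$$

Let $L'$ be the last level with $\lambda_{L'}\ge\varepsilon$. Then $L'\to\infty$, and $n/M\le C(\tau_n/\varepsilon)^2\le C4^{L'}$. For $\ell\le L'$, let $B_{j,\ell}$ be the set of designs within sup-distance $2\lambda_\ell^{1/s}$ of $A_j$. A design belongs to $B_{j,\ell}$ for at most $CM\lambda_\ell^a$ indices $j$. For $H\ge1$, let $\mathcal E$ be the event that the following caps hold:
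$$\#\{i:\theta_i\in A_J\}\le Hn/M,\qquad\#\{i:\theta_i\in B_{J,\ell}\}\le H2^{\rho\ell}n\lambda_\ell^a\quad(\ell\le L').$$
Markov's inequality over $J$ gives $\mathbb P(\mathcal E)\ge1-C/H$.

Consider pairs of distinct queries with one design in $A_J$ and the other in $B_{J,\ell}$. Let $T_\ell$ count those whose folded conditions are within sup-distance $2\lambda_\ell^{1/t}$. Register a pair when its later design is chosen, provided the caps still hold. The number of registered pairs is at most the product of the two caps. The later condition is drawn after registration, so each registered pair is close with conditional probability at most $C\lambda_\ell^b$. On $\mathcal E$, all pairs are registered. Hence
$$\mathbb E[T_\ell\mathbf 1_{\mathcal E}]\le CH^2\,\frac nM\,2^{-\ell(a+b-\rho)}.$$
In particular, $\mathbb E[T_{L'}\mathbf 1_{\mathcal E}]\to0$, because $a+b-\rho>2$.

At most $2T_\ell$ queries in $A_J$ have $\ell_i>\ell$, and $\mu_i=0$ for queries outside $A_J$. On $\mathcal E\cap\{T_{L'}=0\}$, therefore,
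$$\|u\|_2^2\le\frac{\varepsilon^2}{\tau_n^2}\Big(\frac{Hn}M+2\sum_{\ell<L'}4^{(1+\rho)(\ell+1)}T_\ell\Big).$$
Since $2+3\rho<a+b$, the bracket times $\mathbf 1_{\mathcal E}$ has expectation at most $CH^2n/M$. By (11) and Markov's inequality, $I_J\le CH^3\delta^{2+a}$ with probability at least $1-C/H-o(1)$. Choosing $H$ large and then $\delta$ small proves (12).

The $D_i$ are known before $Y_i$ is revealed. Stop the martingale $\sum_iD_iZ_i'$ just before $\sum_iD_i^2$ would exceed $0.01$. By Chebyshev's inequality, the stopped sum exceeds $1$ in modulus with probability at most $0.01$. Also, $\mathbb P(\hat\theta\in A_J)=1/M$. So with probability at least $1/2$, both $dP_J/dP_0\ge e^{-2}$ and $\hat\theta\notin A_J$. Consequently,
$$\frac1M\sum_jP_j(\hat\theta\notin A_j)\ge\frac{e^{-2}}2 .$$
Removing the prior event $g\notin\mathcal G$ costs $o(1)$, which gives $\mathfrak R_n^{\rm on}\ge c\varepsilon$.

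*The term with $\sigma$.* For $\sigma>0$, take $g=c_0\Psi_j$ and $\varepsilon=\delta(\sigma^2/n)^{1/(2+a)}$. The same likelihood formula holds with $D_i=c_0\Psi_j(\theta_i)/\sigma$. Now $\mathbb EI_J\le n\varepsilon^2/(M\sigma^2)\le C\delta^{2+a}$, so (12) holds and the argument ends in the same way. ∎

### Proof of Proposition 5.2

*Part 1.* ECS with $\hat g=0$ does not use the $x_i$, and its analysis holds with $\tau$ replaced by $1$. This gives the upper bound.

For the lower bound, fix a nonzero smooth $\chi\ge0$ with compact support in $(0,1)$. With uniform inputs and $\varepsilon=\delta(\log n/n)^{1/(2+a)}$, take
$$g=c_0\big(x^1+\Psi_j(\theta)\chi(x^1)\big).$$
The map $v\mapsto v+\Psi_j(\theta)\chi(v)$ is a diffeomorphism of $[0,1]$. Given $\theta$, the variable $g(\theta,X)/c_0$ therefore has density $1+O(|\Psi_j(\theta)|)$ on $[0,1]$. By (9) and data processing, the law of the pairs $(\theta_i,y_i)$ has divergence at most $C\gamma n\varepsilon^{2+a}$ from their law under $g=c_0x^1$. Step 3 of the proof of Theorem 4.3 gives regret at least $c\varepsilon$.

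*Part 2.* Let $\theta^\circ=(1,\dots,1)$. Let $\mathcal B$ consist of the boxes $Q\in\mathcal Q(\tau_n)$ that meet $\{\theta^\circ\}\times\mathcal X$ and have no sample in $3Q$. Fix $k$, and let $Q$ contain $(\theta^\circ,x_k)$. Sample $k$ lies outside $3Q$ with probability $1-o(1)$, and all other samples do so with conditional probability at least $(1-C/n)^n$. Hence $Q\in\mathcal B$ with probability at least a constant $c_2>0$. With probability at least $c_2/2$, this holds for at least a fraction $c_2/2$ of the indices $k$.

Put
$$g=\tfrac14c_0c_2\tau_n\theta^1,\qquad\hat g=g-c_0\tau_n\sum_{Q\in\mathcal B}\chi_Q .$$
By (6), both functions lie in $\mathcal G$, and they agree at every sample. On the event above, $\frac1n\sum_k\hat g(\theta,x_k)$ is negative at $\theta^\circ$ and nonnegative wherever $\theta^1\le1/2$. Every minimizer then has $\theta^1>1/2$, and thus regret at least $c_0c_2\tau_n/8$. ∎
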